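# HOW LONG DOES SHUFFLING PROTECT A TEST MARTINGALE? A SHARP LOG-CUBED LAW FOR DEPENDENT P-VALUES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sequential tests such as e-HC bet on thresholds of independent p-values. A dependent batch can be passed to such a test in random order, and we determine how much of it can be read before the level is lost. Suppose that dependence among $N$ null p-values inflates the variance of sums by at most $\kappa$, and put $\nu=N/\kappa$. Every threshold-betting martingale keeps its level asymptotically over $n$ draws if and only if $n=o(\nu/\log^3\nu)$. On the critical scale we find the exact worst-case Type I error. At the 5% level it converges to $\Phi(\sqrt x-z_{0.05})$, where $x=\lim n\log^3\nu/(12\pi^2\nu)$. For $\kappa=1$, pairwise independent p-values attain this limit. The same analysis shows that the level-$\alpha$ critical value of Higher Criticism under pairwise independence is asymptotic to $(\log N)^{3/2}/(\pi\sqrt{12\alpha})$, compared with $\sqrt{2\log\log N}$ under independence.

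## 1 INTRODUCTION

The e-HC procedure [1] bets that the next p-value will fall below a threshold, and it learns from the past which thresholds to favor. For independent uniform p-values, its wealth is a martingale under any predictable choice of weights and stakes. Ville's inequality then controls false alarms at all times.

The data analysis in [1] takes a step that this guarantee does not cover. It takes 6,033 gene-level p-values, computed on the same patients, and presents them in random order. There is a good reason to expect this to help. The first few draws from a large, weakly dependent batch are nearly independent and nearly uniform. Eventually, however, a test that learns its threshold can discover an accidental excess in the batch and treat it as a signal.

We ask when this happens. For one fixed threshold, a variance calculation suggests that the answer is the effective sample size $\nu$. When the threshold is learned, we show that it is $\nu/\log^3\nu$. One logarithm counts the scales at which a threshold can be placed. The other two arise because an empirical distribution can have tall, narrow spikes that are invisible to its covariance.

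Section 2 sets up the problem and Section 3 reviews earlier work. Section 4 gives the exact Type I error. Section 5 treats Higher Criticism and two stronger assumptions. Complete proofs are in the Appendix.

## 2 PROBLEM FORMULATION

**Null hypothesis.** A batch $P_1,\dots,P_N$ belongs to $\mathcal D(N,\kappa)$, where $\kappa\ge1$, if each $P_i$ is Uniform$(0,1)$ and

$$\operatorname{Var}\Big(\sum_{i=1}^N f(P_i)\Big)\le \kappa N\operatorname{Var}f(P_1)\qquad\text{for all } f\in L^2[0,1].\tag{1}$$

Pairwise independence gives $\kappa=1$. For jointly Gaussian z-scores with correlations $\rho_{ij}$, Gebelein's inequality $|\operatorname{Cov}(f(P_i),f(P_j))|\le|\rho_{ij}|\operatorname{Var}f(P_1)$ allows $\kappa=N^{-1}\sum_{i,j}|\rho_{ij}|$. In the stationary AR(1) model simulated in [1], one may take $\kappa=(1+\rho)/(1-\rho)$.

The stream $p_1,\dots,p_N$ lists the batch in a uniformly random order, chosen independently of the batch. We write

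$$\nu=N/\kappa,\qquad \ell=\log\nu,\qquad \Lambda=\frac{\ell^3}{12\pi^2}.$$

Limits are taken as $\nu\to\infty$, and $\kappa$ may vary with $N$.

**Tests.** Fix a level $\alpha\in(0,1)$ and a largest threshold $u_0\in(0,1)$. A *threshold martingale* is a process

$$M_t=\prod_{s\le t}G_s(p_s),$$

where the bet $G_s:[0,1]\to[0,\infty)$ is determined by $p_1,\dots,p_{s-1}$, is nonincreasing, is constant on $(u_0,1]$, and has integral one. It is a martingale when the stream is i.i.d. uniform. The e-HC wealth has this form for any grid in $(0,u_0]$, any predictable weights and any predictable $\lambda_t\ge0$.

**Objective.** We want the worst-case Type I error over the first $n$ draws:

$$\alpha^*(n,N,\kappa)=\sup_{\mathcal D(N,\kappa)}\ \sup_M\ \mathbb P\Big(\max_{t\le n}M_t\ge1/\alpha\Big).$$

## 3 RELATED WORK

**Higher Criticism.** Donoho and Jin [2] calibrate Higher Criticism under independence. Hall and Jin [3; 4] study it under structured Gaussian dependence, and Azriel and Schwartzman [5] study the empirical distribution of correlated normal variables. Our main results assume only (1).

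**Martingales and random order.** Martingale tests of a global null appear in [6] as well as [1]. Gasparin, Wang and Ramdas [7] use exchangeability to improve combination rules that are valid under arbitrary dependence. We instead leave a test calibrated for independence unchanged.

Diaconis and Freedman [8] approximate part of a finite exchangeable sequence by a mixture of i.i.d. sequences. For continuous observations, their general bound requires $n=o(\sqrt N)$. The martingales we use for sampling without replacement go back to Serfling [9].

**Orthogonal series.** The Rademacher–Menshov inequality allows the maximal partial sum of $k$ orthogonal variables to exceed the standard deviation of their total by a factor of order $\log k$. Menshov's example, based on the Hilbert matrix, shows that this factor is needed [10]. Narayanan [11] showed that it also occurs for pairwise independent random walks.

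The associated constant $1/\pi$ is known from triangular truncation [12; 13]. The factorization in Lemma 4 is also used in differential privacy [14]. We borrow this factorization and Menshov's kernel.

**Our contributions.**

1. We determine the limit of $\alpha^*$, including the critical horizon, its constant and the whole transition curve.
2. We determine the worst-case limiting tail of Higher Criticism under (1).
3. For $\kappa=1$, we attain both limits with exactly pairwise independent, exactly uniform p-values.

We know of no earlier determination of either rate.

## 4 TYPE I ERROR OF A SHUFFLED STREAM

### 4.1 WHY THE ORDER MATTERS

Without shuffling, (1) offers almost no protection. Let $P_i$ be the fractional part of $U+iV$, where $U$ and $V$ are independent uniforms. These p-values are pairwise independent, but the first two determine the rest. A bettor can use $\mathbb 1\{p\le u_0\}/u_0$ whenever that bet is certain to win. By equidistribution, the probability of rejection within $n$ steps tends to one as $n\to\infty$, however large $N$ is.

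### 4.2 THE EXACT LIMIT

Let $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\beta(s)=\Phi(\sqrt s-z_\alpha)$. Let $\Psi$ be the least concave majorant of $\beta$ on $[0,\infty)$. It is continuous and increases from $\alpha$ to $1$.

The derivative of $\log\beta'(r^2)$ in $r$ is $z_\alpha-r-1/r$. Hence $\Psi=\beta$ whenever $z_\alpha\le2$, which includes $\alpha=0.05$ and $\alpha=0.025$.

**Theorem 1** (Worst-case level after shuffling). *If $n\Lambda/\nu\to x\in(0,\infty)$, then*

$$\alpha^*(n,N,\kappa)\longrightarrow\Psi(x).$$

*For $\kappa=1$, the limit is unchanged if the batch is required to be pairwise independent.*

Since $\alpha^*$ is nondecreasing in $n$, it follows that

$$\limsup\alpha^*\le\alpha\quad\Longleftrightarrow\quad n=o(\nu/\log^3\nu).$$

It also follows that $\alpha^*\to1$ when $n\log^3\nu/\nu\to\infty$.

**Sketch of proof.** For the upper bound, we cover the batch's empirical distribution function by a distribution function with density $1+T'$. Its expected energy $\mathbb E\int T'^2$ is at most about $\Lambda/\nu$. Because the bets are nonincreasing, the shuffled stream is, with high probability, no more profitable than an i.i.d. sample from this density. The Neyman–Pearson lemma then bounds the rejection probability by about $\beta(n\int T'^2)$.

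For the lower bound, we spend the variance allowed by (1) on a single spike at a random scale and location. The bettor locates it from a short pilot sample and then bets on that threshold.

**Discussion.** The proof of the upper bound conditions on the batch. It therefore holds even for a bettor who has seen the whole batch, provided the order is hidden.

The bettor in the lower bound uses one threshold from a fixed finite grid, with predictable stakes. We do not claim that the particular Hedge weights of [1] attain the worst case.

## 5 HIGHER CRITICISM UNDER DEPENDENCE

Let $F$ be the empirical distribution function of the batch, and set

$$\mathrm{HC}_N=\sup_{0<u\le u_0}\frac{\sqrt N\,(F(u)-u)}{\sqrt{u(1-u)}}.$$

Under independence, $\mathrm{HC}_N/\sqrt{2\log\log N}\to1$ in probability [2].

**Theorem 2** (Worst-case null tail). *For every $y>0$,*

$$\sup_{\mathcal D(N,\kappa)}\mathbb P\big(\mathrm{HC}_N\ge y\sqrt{\kappa\Lambda}\big)\longrightarrow\min(1,y^{-2}).$$

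*For $\kappa=1$, the limit is unchanged if the batch is required to be pairwise independent.*

The smallest critical value that gives level $\alpha$ under pairwise independence is therefore

$$(1+o(1))\,\frac{(\log N)^{3/2}}{\pi\sqrt{12\alpha}}.$$

**When more can be read.** The worst case needs both a fine grid and heavy-tailed interval counts. Excluding either one lengthens the horizon. Write $F(I)$ for the fraction of the batch in an interval $I$.

**Proposition 3.**

*(a) Under $\mathcal D(N,\kappa)$, let $n\le N/2$. Consider a test that has level $\alpha$ under independence and only compares $p_1,\dots,p_n$ with $m$ fixed thresholds. Its level is at most $\alpha+\sqrt{mn/\nu}$.*

*(b) Suppose the marginals are uniform and, for a fixed $C$,*

$$\big\|F(I)-|I|\big\|_4\le C\sqrt{|I|/\nu}\qquad\text{whenever }|I|\ge1/\nu.$$

*If $n=o(\nu/\log\nu)$, every threshold martingale has level at most $\alpha+o(1)$ over $n$ draws. The hypothesis holds for jointly Gaussian z-scores when $\kappa$ is the largest eigenvalue of their correlation matrix.*

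We do not claim that Proposition 3 is sharp.

## 6 CONCLUSION AND FUTURE WORK

Random ordering turns a second-moment assumption into a guarantee for all threshold-betting strategies. The guarantee lasts for $o(\nu/\log^3\nu)$ draws and no longer. In particular, even pairwise independence does not justify reading a fixed fraction of a batch.

Theorems 1 and 2 are asymptotic, and lower-order terms matter at genomic sample sizes. They do not settle the significance of the data analysis in [1]. The exact horizon under Gaussian dependence remains open.

## REFERENCES

[1] Anonymous. e-HC: An adaptive anytime-valid sequential higher criticism. Manuscript.

[2] D. Donoho and J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist.*, 2004.

[3] P. Hall and J. Jin. Properties of higher criticism under strong dependence. *Ann. Statist.*, 2008.

[4] P. Hall and J. Jin. Innovated higher criticism for detecting sparse signals in correlated noise. *Ann. Statist.*, 2010.

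[5] D. Azriel and A. Schwartzman. The empirical distribution of a large number of correlated normal variables. *JASA*, 2015.

[6] B. Duan, A. Ramdas, S. Balakrishnan and L. Wasserman. Interactive martingale tests for the global null. arXiv:1909.07339.

[7] M. Gasparin, R. Wang and A. Ramdas. Combining exchangeable p-values. *PNAS*, 2025.

[8] P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 1980.

[9] R. Serfling. Probability inequalities for the sum in sampling without replacement. *Ann. Statist.*, 1974.

[10] B. Kashin and A. Saakyan. *Orthogonal Series*. AMS, 1989.

[11] S. Narayanan. Pairwise independent random walks can be slightly unbounded. *RANDOM*, 2019.

[12] G. Bennett. Schur multipliers. *Duke Math. J.*, 1977.

[13] R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.*, 1993.

[14] H. Fichtenberger, M. Henzinger and J. Upadhyay. Constant matters: fine-grained error bound on differentially private continual observation. *ICML*, 2023.

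[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.

[16] W.-K. Chen, N. Dafnis and G. Paouris. Improved Hölder and reverse Hölder inequalities for Gaussian random vectors. *Adv. Math.*, 2015.

# APPENDIX

## A NOTATION AND SETUP

Put $\Delta(u)=F(u)-u$. Let $F_t$ be the empirical distribution function of the $N-t$ values still unread after $t$ draws.

For fixed $\eta\in(0,1)$, define

$$v_j=u_0e^{-j\eta},\qquad I_j=(v_{j+1},v_j],\qquad y_j=\log(\nu v_j),\qquad j\ge0.$$

Then $|I_j|=(1-e^{-\eta})v_j\le\eta v_j$. If we sum over the indices for which $y_j$ exceeds a nonnegative cutoff of size $o(\ell)$, a Riemann sum gives

$$\sum_j y_j^2\sim\frac{\ell^3}{3\eta}.\tag{2}$$

Error terms may depend on fixed parameters such as $\eta$, $u_0$ and $\alpha$. They are uniform in the batch law and the betting strategy.

## B AUXILIARY LEMMAS

**Lemma 4** (Oscillation in one window). *For $I=(a,b]$, let $O_I=\sup_{u\in I}(\Delta(u)-\Delta(a))_+$. Under $\mathcal D(N,\kappa)$,*

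$$\|O_I\|_2\le\sqrt{|I|/\nu}\,\Big(\frac{\log_+(\nu|I|)}{2\pi}+3\Big).$$

*Proof.* Cut $I$ into $k=\lceil\sqrt{\nu|I|}\rceil$ equal pieces. Let $d\in\mathbb R^k$ list the increments of $\Delta$ over them. Since $F$ is nondecreasing,

$$O_I\le\max_{r\le k}|d_1+\dots+d_r|+\sqrt{|I|/\nu}.$$

By (1), $\mathbb E\,dd^\top\preceq\frac{|I|}{k\nu}\mathrm{Id}$.

Let $c_r=\binom{2r}{r}4^{-r}$, the coefficients of $(1-z)^{-1/2}$. Let $B$ be the $k\times k$ lower triangular matrix with entries $B_{ri}=c_{r-i}$. Squaring the generating function shows that $B^2d$ is the vector of partial sums of $d$.

Every row of $B$ has squared norm at most $\gamma=\sum_{r<k}c_r^2$. By Cauchy–Schwarz,

$$\mathbb E\max_r(B^2d)_r^2\le\gamma\,\mathbb E\|Bd\|^2\le\gamma^2|I|/\nu.$$

Finally, $c_r^2\le1/(\pi r)$ for $r\ge1$, so $\gamma\le1+\pi^{-1}+\log_+(\nu|I|)/(2\pi)$. $\square$

**Lemma 5** (A majorant of small energy). *Under $\mathcal D(N,\kappa)$, there is a piecewise linear function $T\ge0$, determined by the batch, with $T(0)=T(1)=0$ and*

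$$F(u)+\sqrt{F(u)/\nu}\le u+T(u)\qquad\text{for }\ell/\nu<u\le u_0.\tag{3}$$

*It satisfies*

$$\mathbb E\int_0^1T'^2\le(e^\eta+o(1))\frac{\Lambda}{\nu},\qquad \mathbb E\|T'\|_\infty^2\to0.$$

*Proof.* Use the windows with $v_j>\ell/\nu$, and put

$$Y_j=O_{I_j}+|\Delta(v_{j+1})|+\sqrt{F(v_j)/\nu}.$$

Each of the last two terms has $L^2$ norm at most $\sqrt{v_j/\nu}$. With Lemma 4, this gives

$$\mathbb EY_j^2\le\frac{v_j}{\nu}\Big(\frac{\sqrt\eta\,y_j}{2\pi}+5\Big)^2.\tag{4}$$

Define

$$T_j(u)=Y_j\min\Big\{\frac{u}{v_{j+1}},\,1,\,\frac{1-u}{1-v_j}\Big\},\qquad T=\max_jT_j.$$

Since $T_j=Y_j$ on $I_j$, (3) holds. Almost everywhere, $T'$ equals one of the $T_j'$. Therefore

$$\int T'^2\le\sum_j\frac{Y_j^2}{v_{j+1}}+\frac{1}{1-u_0}\sum_jY_j^2.$$

By (2) and (4), the first sum has mean at most $(e^\eta+o(1))\Lambda/\nu$. The second has mean $O(\ell^2/\nu)$, because the $v_j$ decrease geometrically.

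In the same way,

$$\mathbb E\|T'\|_\infty^2=O\Big(\sum_j(1+y_j)^2e^{-y_j}\Big)+O(\ell^2/\nu).$$

This tends to zero because the $y_j$ exceed $\log\ell$ and are spaced by $\eta$. $\square$

**Lemma 6** (The unread values change little). *Let $n\ell/\nu\to0$. For any fixed batch, with probability $1-O(n\ell/\nu)$ over the shuffle,*

$$F_t(u)\le F(u)+\sqrt{F(u)/\nu}\qquad\text{for all }u\text{ and all }t\le n.$$

*Proof.* Rank the batch, breaking ties arbitrarily. Let $X_{t,k}$ count how many of the $k$ smallest values are among the first $t$ draws. If $F(u)=k/N$, then

$$F_t(u)-F(u)=R_{t,k}:=\frac{kt/N-X_{t,k}}{N-t}.$$

Each $R_{t,k}$ is a martingale in $t$. Hence $Q_t=\max_{k\ge1}NR_{t,k}^2/k$ is a submartingale.

As a function of $k$, the ratio $X_{n,k}/k$ is a running average of exchangeable indicators. It is thus a reverse martingale, and its variance is at most $n/(Nk)$. Doob's $L^2$ inequality gives

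$$\mathbb E\max_{2^i\le k<2^{i+1}}k\Big(\frac{X_{n,k}}k-\frac nN\Big)^2\le\frac{8n}{N}.$$

Summing over $i$ and applying the maximal inequality to $Q$ yields

$$\mathbb P\Big(\max_{t\le n}Q_t>1/\nu\Big)\le\frac{8n\nu(1+\log_2N)}{(N-n)^2}.$$

Since $N\ge\nu$ and $n=o(\nu)$, this is $O(n\ell/\nu)$. $\square$

The next lemma is the standard local asymptotic power bound.

**Lemma 7.** *Let $h$ be a density on $[0,1]$, and suppose $s=n\int(h-1)^2\le C$. Every set $A\subset[0,1]^n$ of Lebesgue measure at most $\alpha$ satisfies $h^{\otimes n}(A)\le\beta(s)+o(1)$, uniformly as $\|h-1\|_\infty\to0$.*

*Proof.* It suffices to consider sequences along which $s\to s_0$. Let $L$ be the likelihood ratio. Under the uniform law, a Taylor expansion and Lindeberg's theorem give $\log L\Rightarrow N(-s_0/2,s_0)$. The limit of $L$ has mean one, so $L$ is uniformly integrable.

For every $c>0$ we have $h^{\otimes n}(A)\le c\alpha+\mathbb E(L-c)_+$. Pass to the limit and minimize over $c$. The result is the Neyman–Pearson power $\beta(s_0)$. $\square$

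## C THE EXTREMAL BATCH

Partition $(0,1]$ into consecutive intervals, called cells. Cell $a$ has length $b_a/N$, where $b_a$ is an integer. Put

$$\Sigma=\operatorname{diag}(b)-bb^\top/N,$$

so that $f^\top\Sigma f=\min_c\sum_ab_a(f_a-c)^2$.

Call an integer-valued random vector $D$ *admissible* if $\mathbb ED=0$, $\sum_aD_a=0$ and $|D_a|\le b_a$ for all $a$. It generates a batch as follows. Place $b_a+D_a$ independent uniform points in cell $a$, and label all the points in random order.

The marginals of this batch are uniform. Splitting the variance into its between-cell and within-cell parts shows that

$$\operatorname{Cov}D\preceq\kappa\Sigma\quad\Longrightarrow\quad\text{the batch lies in }\mathcal D(N,\kappa).\tag{5}$$

If $\operatorname{Cov}D=\Sigma$, two distinct labels fall in cells $a$ and $a'$ with probability

$$\frac{\mathbb E[(b_a+D_a)(b_{a'}+D_{a'})]-b_a\mathbb 1\{a=a'\}}{N(N-1)}=\frac{b_ab_{a'}}{N^2}.\tag{6}$$

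In that case the batch is pairwise independent.

**Lemma 8** (A random spike). *Fix $\delta\in(0,1)$ and a finitely valued random variable $\xi\ge0$ with $\mathbb E\xi^2\le1$. For large $\nu$, there are a partition with all $b_a\ge\kappa\ell^{10}$ and an admissible $D$, defined jointly with $\xi$, such that $\operatorname{Cov}D\preceq\kappa\Sigma$. On $\{\xi>0\}$, outside an event of probability $o(1)$, some cell $a^*$ with right endpoint $u^*\le u_0$ has the following properties:*

*(i) $D_{a^*}/b_{a^*}\ge c_0+\max_{a\ne a^*}D_a/b_a$, where $c_0>0$ does not depend on $\nu$;*

*(ii) $\Delta(u^*)$ lies between $(1-\delta)\xi\sqrt{u^*\Lambda/\nu}$ and $(1+\delta)\xi\sqrt{u^*\Lambda/\nu}$.*

*Proof.* **Step 1: the cells.** Use the windows with $y_j\ge\sqrt\ell$. Let $\bar\xi=\max(1,\max\xi)$, and define

$$w_j=\frac{y_j^2}{\sum_iy_i^2},\qquad A_j=\frac{1-\eta}{\pi}\sqrt{\frac{\kappa N|I_j|}{w_j}},\qquad b^{(j)}=\lceil\bar\xi A_j\rceil,$$

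$$k_j=\Big\lfloor\frac{N|I_j|}{b^{(j)}}\Big\rfloor-3,\qquad R_j=\lfloor k_j/\ell\rfloor.$$

By (2), $1/w_j$ lies between constant multiples of $\ell$ and $\ell^2$. Also,

$$A_j\asymp\kappa e^{y_j/2}w_j^{-1/2},\qquad k_j\asymp e^{y_j/2}w_j^{1/2}.$$

Hence, uniformly in $j$,

$$k_jb^{(j)}\sim N|I_j|,\qquad R_j=o(A_j),\qquad\log R_j\sim y_j/2,\qquad b^{(j)}\ge\kappa\ell^{10}.\tag{7}$$

Inside $I_j$, place a block of $k_j$ consecutive cells of length $b^{(j)}/N$, with endpoints in $\mathbb Z/N$. There is room to leave at least one cell length free on each side. The intervals between and outside the blocks form the remaining cells.

**Step 2: the spike.** Independently of $\xi$, choose block $j$ with probability $w_j$. Then choose a center $i_0$ uniformly among its $k_j$ cells. Put

$$g(r)=\frac{(1-|r|/R_j)_+}{r}\quad(r\ne0),\qquad g(0)=0.$$

Let $d(r)$ be $\xi A_jg(r)$ rounded toward zero. Set $D_{i_0-r}=d(r)$ for $|r|\le R_j$, reading indices cyclically within the block. Set $D=0$ elsewhere.

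The kernel $d$ is odd and the center is uniform, so $D$ has sum zero and mean zero. Also $|d(r)|\le b^{(j)}$. Thus $D$ is admissible.

**Step 3: the covariance.** The sum $\sum_rg(r)e^{ir\theta}$ is a Fejér mean of the function $i(\pi-\theta)$ on $(0,2\pi)$. Its modulus is therefore at most $\pi$. It follows that the Fourier transform of $d$ is bounded by $\pi\xi A_j+2R_j$.

Apply Parseval's identity on each cyclic block and use $\|\xi\|_2\le1$. For every vector $f$ and all large $\nu$,

$$\mathbb E\langle f,D\rangle^2\le\sum_j\frac{w_j(\pi A_j+2R_j)^2}{k_j}\sum_{a\in\text{block }j}f_a^2\le\kappa\sum_ab_af_a^2.$$

The second inequality uses (7) and the factor $1-\eta$ in $A_j$. Adding a constant to $f$ does not change the left side. Minimizing over that constant gives $\operatorname{Cov}D\preceq\kappa\Sigma$.

**Step 4: the height.** With probability at least $1-2/\ell$, the kernel does not wrap around its block. In that case take $a^*=i_0-1$. The ratio $D_a/b_a$ equals $\xi/\bar\xi+o(1)$ at $a^*$ and is at most $\xi/(2\bar\xi)$ elsewhere. This proves (i).

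By (7) and (2), on $\{\xi>0\}$,

$$\Delta(u^*)=\frac1N\sum_{r\ge1}d(r)\sim\frac{\xi A_jy_j}{2N}\sim\xi(1-\eta)\sqrt{\frac{1-e^{-\eta}}{\eta}\cdot\frac{v_j\Lambda}{\nu}}.$$

Since $e^{-\eta}v_j\le u^*\le v_j$, a sufficiently small $\eta$ gives (ii). $\square$

**Lemma 9** (Exact pairwise independence). *Fix $\delta\in(0,1)$. Suppose that all $b_a\ge\log^{10}N$ and that $D$ is admissible with $\operatorname{Cov}D\preceq\Sigma$. For large $N$, there is an admissible $D'$ such that using $D$ with probability $1-\delta$, and $D'$ otherwise, generates a pairwise independent batch.*

*Proof.* By (6), it suffices to find an admissible vector with covariance

$$K_0=\delta^{-1}\big(\Sigma-(1-\delta)\operatorname{Cov}D\big).$$

Note that $\Sigma\preceq K_0\preceq\delta^{-1}\Sigma$.

On symmetric matrices that annihilate constant vectors, use the norm

$$\|K\|=\sup_{f\text{ nonconstant}}\frac{|f^\top Kf|}{f^\top\Sigma f}.$$

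The covariances of admissible vectors form a compact convex set $\mathcal C$. We first show that every $K$ with $0\preceq K\preceq(1+\delta^{-1})\Sigma$ lies within $o(1)$ of $\mathcal C$, uniformly in $K$.

Draw $X\sim N(0,K)$. Its coordinates sum to zero. Replace $X$ by zero unless $|X_a|\le b_a-2$ for every $a$. Since $\operatorname{Var}X_a\le(1+\delta^{-1})b_a$, a union bound shows that this replacement has probability $o(1)$. The mean remains zero by symmetry. Cauchy–Schwarz and the Gaussian fourth moment show that the covariance changes by $o(1)$ in norm.

Next, round each partial sum of $X$ to an adjacent integer, independently and without bias, and take differences. The resulting vector is admissible. Rounding increases the variance of $\langle f,X\rangle$ by at most

$$\frac14\sum_a(f_a-f_{a+1})^2\le\min_c\sum_a(f_a-c)^2\le\frac{f^\top\Sigma f}{\min_ab_a}.$$

This proves the approximation claim.

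For large $N$, every point of the closed unit ball about $K_0$ is therefore within $1/2$ of $\mathcal C$. If $K_0$ were outside $\mathcal C$, a separating linear functional of norm one would give a point of that ball at distance greater than one from $\mathcal C$. Hence $K_0\in\mathcal C$. $\square$

## D PROOF OF THE WORST-CASE LEVEL (THEOREM 1)

**Step 1: couple the stream to an independent sample.** Take $T$ from Lemma 5. With probability $1-o(1)$ we have $\|T'\|_\infty<1/2$. Condition on such a batch. Then $H(u)=u+T(u)$ is a strictly increasing distribution function.

Let $V_1,V_2,\dots$ be independent uniforms, and define recursively

$$p_t=F_{t-1}^{-1}(V_t),\qquad q_t=H^{-1}(V_t).$$

The $p_t$ have the law of the shuffled stream. The $q_t$ are i.i.d. with density $1+T'$.

By uniformity of the marginals, the unconditional probability that some $p_t$ with $t\le n$ is at most $\ell/\nu$ is bounded by $n\ell/\nu=o(1)$. Exclude this event and the exceptional event of Lemma 6. If $p_t\le u_0$, then (3) gives

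$$V_t\le F_{t-1}(p_t)\le H(p_t),$$

so $q_t\le p_t$. If $p_t>u_0$, then $G_t$ takes its minimum value at $p_t$. In both cases $G_t(p_t)\le G_t(q_t)$.

**Step 2: the upper bound.** For a fixed batch, $p_1,\dots,p_{t-1}$ are functions of $q_1,\dots,q_{t-1}$. Thus $G_t$ is predictable from the $q$-sequence. By Ville's inequality, the set

$$A=\Big\{q\in[0,1]^n:\ \max_{t\le n}\prod_{s\le t}G_s(q_s)\ge1/\alpha\Big\}$$

has Lebesgue measure at most $\alpha$. Outside the excluded events, rejection implies $q\in A$.

Put $S=n\int T'^2$. By Lemma 5, $\mathbb ES\le e^\eta x+o(1)$, so $S$ is tight. Also $\|T'\|_\infty\to0$ in probability. Lemma 7 and Jensen's inequality now give

$$\mathbb P(\text{reject})\le\mathbb E\beta(S)+o(1)\le\Psi(e^\eta x)+o(1).\tag{8}$$

Letting $\eta\downarrow0$ proves the upper bound.

**Step 3: find the spike.** Take the batch of Lemma 8 with $\xi>0$ almost surely. By (5), it belongs to $\mathcal D(N,\kappa)$.

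For the first $n_0=\lceil n/\ell\rceil$ draws, use $G_t\equiv1$. Then select the cell with the largest ratio of observed count to length.

Given the batch, the count in cell $a$ is hypergeometric with mean $\mu_a(1+D_a/b_a)$, where $\mu_a=n_0b_a/N\gtrsim\ell^6$. Chernoff bounds remain valid without replacement [15, Theorem 4]. A deviation of $c_0\mu_a/3$ therefore has probability at most $2e^{-c\ell^6}$ for some $c>0$. There are at most $e^\ell$ cells. By Lemma 8(i), the selected cell is $a^*$ with probability $1-o(1)$.

**Step 4: bet on it.** Let $u$ be the right endpoint of the selected cell. If $u>u_0$, continue with $G_t\equiv1$.

Otherwise, let $X$ count the draws $n_0<t\le n$ with $p_t\le u$. Write $\mathbb P_0$ for the law under which these draws are i.i.d. uniform, with $u$ held fixed. Let $k$ be the least integer with $\mathbb P_0(X\ge k)\le\alpha$. For $t\ge n_0$, use the Doob martingale

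$$M_t=\frac{\mathbb P_0(X\ge k\mid p_{n_0+1},\dots,p_t)}{\mathbb P_0(X\ge k)}.$$

Each factor has integral one and is a nondecreasing function of $\mathbb 1\{p_t\le u\}$. If the wealth reaches zero, take all later factors to be one. This is a threshold martingale, and $X\ge k$ implies $M_n\ge1/\alpha$.

Consider $X$ and $k$ computed at the true endpoint $u^*$, and condition on the batch alone. Since $u^*\ge\ell^{10}/\nu$, we have $nu^*\to\infty$. By Lemma 8(ii), $\Delta(u^*)=o(u^*)$. Also $n/N\to0$.

Thus $X$ is hypergeometric with variance asymptotic to $nu^*(1-u^*)\to\infty$, and so it is asymptotically normal. Its mean exceeds the binomial mean by at least $(1-\delta)\xi\sqrt x-o(1)$ standard deviations. Together with Step 3, this gives

$$\liminf\mathbb P(\text{reject})\ge\mathbb E\,\beta\big((1-\delta)^2\xi^2x\big).$$

**Step 5: optimize.** Let $\delta\downarrow0$. The value $\Psi(x)$ is the supremum of $\mathbb E\beta(\xi^2x)$ over variables $\xi$ with at most two values and $\mathbb E\xi^2\le1$. By continuity, the values may be taken positive. This proves the lower bound.

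When $\kappa=1$, Lemma 9 makes the batch pairwise independent. It costs at most a further factor $1-\delta$ in the rejection probability, which disappears in the same limit. $\square$

## E PROOF OF THE HIGHER CRITICISM TAIL (THEOREM 2)

**Upper bound.** Since $T(u)=\int T'\,(\mathbb 1_{[0,u]}-u)$, Cauchy–Schwarz gives $T(u)^2\le u(1-u)\int T'^2$. By (3), the supremum in $\mathrm{HC}_N$ over $u>\ell/\nu$ is at most $(N\int T'^2)^{1/2}$. The second moment of this bound is at most $(e^\eta+o(1))\kappa\Lambda$.

For $u\le\ell/\nu$,

$$\frac{F(u)}{\sqrt u}\le\frac1N\sum_iP_i^{-1/2}\mathbb 1\{P_i\le\ell/\nu\},$$

and the right side has mean $2\sqrt{\ell/\nu}$. This range therefore contributes at most $O_{\mathbb P}(\sqrt{\kappa\ell})=o_{\mathbb P}(\sqrt{\kappa\Lambda})$. Apply Markov's inequality and let $\eta\downarrow0$.

**Lower bound.** Put $y'=\max\{1,y/(1-\delta)\}$. Let $\xi=y'$ with probability $y'^{-2}$, and let $\xi=0$ otherwise. By Lemma 8(ii),

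$$\mathbb P\big(\mathrm{HC}_N\ge y\sqrt{\kappa\Lambda}\big)\ge y'^{-2}-o(1).$$

Apply Lemma 9 if $\kappa=1$, and let $\delta\downarrow0$. $\square$

## F PROOF OF PROPOSITION 3

**Part (a).** The thresholds divide $(0,1]$ into $m+1$ intervals. For each such interval $I$ and each $t<n$, condition (1) and the hypergeometric variance formula give

$$\mathbb E(F_t(I)-|I|)^2\le|I|(1-|I|)\Big(\frac1\nu+\frac{t}{(N-t)(N-1)}\Big)\le\frac{2|I|(1-|I|)}{\nu}.$$

Compare the law of the first $n$ interval labels with their law under independence. By convexity, the chain rule and the bound $\mathrm{KL}\le\chi^2$, the relative entropy is at most

$$\sum_{t<n}\sum_I\frac{\mathbb E(F_t(I)-|I|)^2}{|I|}\le\frac{2mn}{\nu}.$$

Pinsker's inequality proves the claim.

**Part (b).** For large $\nu$, each window $I$ in Lemma 5 has $\nu|I|\ge4$. Bisect it $k$ times, where $\sqrt{\nu|I|}\le2^k<2\sqrt{\nu|I|}$. All the resulting pieces have length at least $1/\nu$.

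An initial segment ending at a division point is a union of at most one piece from each generation. Therefore

$$\|O_I\|_4\le\sqrt{|I|/\nu}\,\Big(1+C\sum_{i=0}^k2^{i/4}2^{-i/2}\Big)=O\big(\sqrt{|I|/\nu}\big).$$

In place of (4) we obtain $\mathbb EY_j^2=O(v_j/\nu)$. Hence $\mathbb ES=O(n\ell/\nu)\to0$, and again $\mathbb E\|T'\|_\infty^2\to0$. The first inequality in (8) used only tightness of $S$, smallness of $T'$ and $n\ell/\nu\to0$. It now gives level at most $\alpha+o(1)$.

For the Gaussian claim we use [16, Theorem 1]. If $(X_i)$ is a centered Gaussian vector with unit variances and covariance at most $\kappa\,\mathrm{Id}$, then for nonnegative functions $f_i$,

$$\mathbb E\prod_if_i(X_i)\le\prod_i\big(\mathbb Ef_i(X_i)^\kappa\big)^{1/\kappa}.$$

Take $f_i(X_i)=\exp\{\lambda(\mathbb 1\{P_i\in I\}-|I|)/\kappa\}$ with $|\lambda|\le1$. This yields

$$\mathbb E\,e^{\lambda\nu(F(I)-|I|)}\le e^{\lambda^2\nu|I|}.$$

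The choices $\lambda=\pm(\nu|I|)^{-1/2}$ give the fourth-moment hypothesis with an absolute constant $C$. $\square$
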